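# Simplicial Depth in High Dimensions via Linear Programming Pulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplicial depth, due to Liu (1990), scores a point by the fraction of data simplices that contain it. Baharav and Lai (2022) find the deepest data point by treating each point as a bandit arm, which is pulled by testing it against a random simplex. In dimension $d$ such a test succeeds with probability at most about $2^{-d}$, so the method needs exponentially many pulls. We ask whether the same arms can be pulled at their natural scale: is there a bounded reward, computable in polynomial time, whose mean is $2^d$ times the depth?

We show that there is. Draw points until their convex hull first covers $x$, find the old facet hit by the ray from the last point through $x$, and let $\pi$ be the mass on the same side of that facet as $x$. Then $2^dD(x)=\mathbb E\min(1,2\pi)^{d+1}$, and the identity has an exact form for finite data in general position. This estimates depth to within $\varepsilon2^{-d}$ in time polynomial in $d$ and $1/\varepsilon$, and divides the gap-dependent sample complexity of the simplicial median by $\Omega(4^d)$. It gives a fully polynomial approximation scheme for points of halfspace depth $1/2-O(\log d/d)$, and we prove that approximation is NP-hard at halfspace depth $1/2-d^{\eta-1}$ for every $\eta\in(0,1)$. The same sampler estimates every face number of a simple polytope to within an $\varepsilon$ fraction of McMullen's upper bound.

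**Keywords:** simplicial depth, multi-armed bandits, high dimensions, linear programming, upper bound theorem

## 1. Introduction and Background

The simplicial depth of $x$ in a data set in $\mathbb R^d$ is the probability that $d+1$ randomly chosen data points contain $x$ in their convex hull. This definition comes with an unbiased estimator: choose a simplex and test it. Baharav and Lai (2022) take that test as an arm pull and ask how to allocate pulls so as to find the simplicial median, the deepest data point. A point whose depth is $\Delta_i$ below the maximum costs them about $\Delta_i^{-2}$ pulls.

This bound does not mention the dimension, and each pull takes only $O(d^3)$ operations. But for $n\ge(d+1)^2$ points in general position every gap is $O(2^{-d})$, so $\Delta_i^{-2}=\Omega(4^d)$ even on the easiest instance. A better allocation cannot remove the exponential cost, because almost every test gives the same answer. We therefore keep the arms and change the pull.

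The rest of this section reviews earlier work. Section 2 fixes notation and summarizes the results. Section 3 presents the new pull and applies it to the median and to polytopes. Section 4 gives two lower bounds, and Sections 5 and 6 discuss costs and open questions. All proofs are in Appendix A.

### 1.1 Related Work on Data Depth

For fixed $d\ge3$, one depth can be computed exactly in time $O(n^{d-1})$ (Pilz et al., 2020). Afshani et al. (2015) give a relative approximation in time $\tilde O(n^{d/2+1})$, and show that exact computation is #P-complete when $d$ is part of the input. We know of no earlier algorithm that is polynomial in $d$ and guarantees error $o(2^{-d})$. Note that error $O(2^{-d})$ is achieved by answering zero.

The scale $2^{-d}$ is classical. It is the depth of the center of a continuous symmetric distribution (Wendel, 1962), and no absolutely continuous distribution has a deeper point (Wagner and Welzl, 2001). Bárány (1982) gives the sharp bound for finite sets.

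### 1.2 Related Work on Counting Vertices

By Gale duality, the simplices containing a point are the vertices of a simple polytope. Welzl (2001) develops this correspondence and its relation to the upper bound theorem of McMullen (1970).

Counting the vertices of a polytope given by inequalities is #P-complete (Dyer, 1983; Linial, 1986). Khachiyan showed that approximate counting is NP-hard; see Guo and Jerrum (2021) for this and refinements. Avis and Devroye (2000) and Salomone et al. (2016) propose Monte Carlo estimators without polynomial-time error guarantees.

### 1.3 Random Linear Programs as a Computational Tool

The probability that a basis is optimal for a random sample of constraints depends only on how many constraints violate it. This principle of Clarkson and Shor (1989) was used by Clarkson (1993) to reprove the upper bound theorem. Hayakawa et al. (2021) use a linear program on a larger sample to *find* a containing simplex exponentially faster than by repeated testing.

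Our proof combines the Clarkson–Shor principle with the standard description of the $h$-vector by vertex indices. The quantities it produces are the normalized slacks in McMullen's inequalities. The new observation is that these slacks form the law of a random variable that can be sampled in polynomial time, which turns the upper bound theorem into a counting algorithm.

## 2. Problem Formulation

The dimension $d\ge2$ is part of the input, and running times refer to rational coordinates. The data and the query point are assumed to be in *general position*: any $d+1$ of them are affinely independent.

**Definition 1.** For a finite set $P\subset\mathbb R^d$ and $x\notin P$, the simplicial depth is

$$D(x;P)=\binom{|P|}{d+1}^{-1}\#\{B\subseteq P:\ |B|=d+1,\ x\in\operatorname{conv}B\}.$$

The halfspace depth $\tau(x;P)$ is the least fraction of $P$ in a closed halfspace containing $x$.

For a data set $\mathcal D=\{x_1,\dots,x_n\}$ put $\theta_i=D(x_i;\mathcal D\setminus\{x_i\})$. Baharav and Lai also count the simplices having $x_i$ as a vertex, so their arm means are

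$$\mu_i=\frac{d+1}{n}+\Big(1-\frac{d+1}{n}\Big)\theta_i .$$

The two orderings agree. In the analysis we label the points so that $\theta_1\ge\theta_2\ge\cdots$. We write $\Delta_i=\mu_1-\mu_i\le\theta_1-\theta_i$ for $i\ge2$, and $\Delta_1=\Delta_2$.

A *pull* is any unbiased estimator of depth. A *containment test* asks whether a given data point lies in the hull of $d+1$ given data points.

### 2.1 Results and Contributions

Table 1 lists the results. The notation $\tilde O$ hides logarithmic factors, and no constant in our bounds depends on $d$.

| | Task | Guarantee |
|---|---|---|
| Theorem 1 | one pull | range $[0,\sqrt e\,2^{-d}]$, polynomial time |
| Corollary 1.2 | depth to within $\varepsilon2^{-d}$ | $\tilde O(\varepsilon^{-2})$ pulls |
| Theorem 2 | simplicial median | $\tilde O\big(2^{-d}\theta_1\sum_i\Delta_i^{-2}\big)\le\tilde O\big(4^{-d}\sum_i\Delta_i^{-2}\big)$ pulls |
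| Theorem 3 | face numbers of a simple polytope | error $\varepsilon$ times McMullen's bound, polynomial time |
| Theorem 4 | median by containment tests | $\Omega(2^dn)$ tests where $\tilde O(n)$ pulls suffice |
| Theorem 5 | depth to within $2^{-d-d^\eta}$ | NP-hard |

*Table 1: Summary of results.*

## 3. Proposed Algorithm

Algorithm 1 draws points until $x$ is covered. Minimizing the weight of the last point $z$ then selects one simplex $B$ containing $x$. Geometrically, $B\setminus\{z\}$ is the facet through which the ray from $z$ through $x$ enters the previous hull. The reward depends only on the number $L$ of other points on the same side of this facet as $z$.

For a sample size $N\ge d+1$, put $M=N-d-1$ and

$$w_N(\ell)=\binom N{d+1}^{-1}\left[\binom{\min(\ell,\lfloor M/2\rfloor)+d+1}{d+1}+\binom{\min(\ell,\lceil M/2\rceil-1)+d+1}{d+1}\right].$$

This function is nondecreasing, with $w_N(-1)=0$. Write $U_N=w_N(M)$ for its maximum.

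**Algorithm 1: Linear Programming Pull**

1. **Input:** set $P$, query $x$, sample size $N$ with $d+1\le N\le|P|$.
2. Draw $p_1,\dots,p_N$ from $P$ uniformly without replacement.
3. If $x\notin\operatorname{conv}\{p_1,\dots,p_N\}$, set $L=-1$ and return $Y=0$.
4. Find the least $t$ with $x\in\operatorname{conv}\{p_1,\dots,p_t\}$ by binary search, and set $z=p_t$.
5. Write $x$ as a convex combination of $p_1,\dots,p_t$ with the least possible weight on $z$. Let $B$ be its support.
6. Let $L$ count the points of $\{p_1,\dots,p_N\}\setminus B$ on the same side of $\operatorname{aff}(B\setminus\{z\})$ as $z$.
7. **Return** $Y=w_N(L)$.

### 3.1 Theoretical Guarantees

**Theorem 1 (Main Result).** *The output of Algorithm 1 satisfies*

$$\mathbb EY=D(x;P),\qquad 0\le Y\le U_N,\qquad \operatorname{Var}Y\le D(x;P)\big(U_N-D(x;P)\big).$$

*For $N=d(d+2)$ we have $U_N\le\sqrt e\,2^{-d}$. A pull then costs $O(\log d)$ linear programs with $d+1$ equations and at most $d(d+2)$ nonnegative variables, plus $O(d^3)$ arithmetic operations.*

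The number $U_N$ is the largest depth that $N$ points in general position can produce (Bárány, 1982). With $N=|P|$, the range is therefore the smallest possible for any unbiased estimator.

The proof sorts the containing simplices into classes whose sizes $h_0,\dots,h_M$ form the $h$-vector of the associated polytope. We show that

$$h_k=\binom{k+d}{d}\,\mathbb P(L\ge k).\tag{1}$$

Summing (1) directly gives an unbiased estimator whose range is still $[0,1]$. The Dehn–Sommerville relations $h_k=h_{M-k}$ let us use only $k\le M/2$, and halving the argument of the binomial coefficient is what gains the factor $2^d$.

For distributions the identity takes a simpler form.

**Corollary 1.1.** *Let $X_1,X_2,\dots$ be independent with a law $\nu$ that gives mass zero to every hyperplane. Apply steps 4 and 5 to this sequence. Let $\pi$ be the $\nu$-mass of the side of $\operatorname{aff}(B\setminus\{z\})$ containing $x$, with $\pi=0$ if $x$ is never covered. Then*

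$$\mathbb P\big(x\in\operatorname{conv}\{X_1,\dots,X_{d+1}\}\big)=2^{-d}\,\mathbb E\big[\min(1,2\pi)^{d+1}\big].$$

The Wagner–Welzl bound $2^{-d}$ can be read off at once. So can Wendel's value, since $\pi\ge1/2$ at a center of symmetry.

**Corollary 1.2.** *Let $|P|\ge N=d(d+2)$, let $\varepsilon,\delta\in(0,1)$, and write $\tau=\tau(x;P)$. Each of the following holds with probability at least $1-\delta$.*

1. *The mean of $O(\varepsilon^{-2}\log(2/\delta))$ pulls is within $\varepsilon2^{-d}$ of $D(x;P)$.*
2. *If $\tau>0$, the mean of $O\big((2\tau)^{-d-1}\varepsilon^{-2}\log(2/\delta)\big)$ pulls is within $\varepsilon D(x;P)$ of $D(x;P)$.*

*In particular, for every constant $c$ there is a fully polynomial randomized approximation scheme for such inputs with $\tau\ge1/2-c\log d/d$.*

### 3.2 Extension to the Simplicial Median

With $N=d(d+2)$, the reward $2^{d-1}Y$ lies in $[0,1]$ and has gaps at least $2^{d-1}\Delta_i$. It can be passed to any bandit algorithm for bounded rewards, including those for top-$k$ selection and coarse ranking.

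For the median we follow Baharav and Lai in using the elimination scheme of Hillel et al. (2013). We run it on square roots of the empirical means, a classical way to stabilize variances (Okamoto, 1959).

**Algorithm 2: High-Dimensional Simplicial Median**

1. **Input:** data set $\mathcal D$, error probability $\delta$, relative accuracy $\varepsilon\in[0,1]$.
2. Set $S=[n]$. For $r=1,2,\dots$:
   - Put $\varepsilon_r=2^{-r}$ and $t_r=\lceil4\varepsilon_r^{-2}\log(4nr^2/\delta)\rceil$.
   - Bring each $i\in S$ to $t_r$ pulls of Algorithm 1, with $x=x_i$, $P=\mathcal D\setminus\{x_i\}$ and $N=d(d+2)$. Let $\bar Y_i$ be their mean.
   - Put $\hat s_i=(2^{d-1}\bar Y_i)^{1/2}$ and $\hat s_*=\max_{i\in S}\hat s_i$. Remove every $i$ with $\hat s_i<\hat s_*-\varepsilon_r$.
   - If $|S|=1$ or $\varepsilon_r\le\varepsilon\hat s_*/4$, **return** a point attaining $\hat s_*$.

If $\theta_1=0$, the data are in convex position and every point is a median. This case is recognized by $n$ linear programs, so we exclude it.

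**Theorem 2 (Simplicial median).** *Let $n\ge(d+1)^2$ and $\theta_1>0$. If $\varepsilon=0$, assume that the median is unique. Put*

$$H_i=\frac{2^{-d}\theta_1}{\max(\Delta_i,\varepsilon\theta_1)^2}\le\frac{\sqrt e\,4^{-d}}{\Delta_i^2}.$$

*With probability at least $1-\delta$, Algorithm 2 returns a point $x_j$ with $\theta_j\ge(1-\varepsilon)\theta_1$, and its number of pulls is at most*

$$n+\sum_{i=1}^n800\,H_i\log\Big(\frac n\delta\log_2^2(200H_i)\Big).$$

Thus the exact median is found in polynomial time whenever $2^d\Delta_2$ is at least inverse polynomial. An approximate median requires only that $2^d\theta_1$ be inverse polynomial. This happens in a standard model.

**Corollary 2.1.** *Let $\mathcal D$ be a sample from the multivariate Laplace distribution, the law of $\sqrt E\,G$ for an independent standard exponential $E$ and standard Gaussian vector $G$. There is an absolute constant $C$ such that, for $n\ge Cd^3$, we have $2^d\theta_1=\Omega(1)$ with probability at least $0.9$. On that event the bound of Theorem 2 is $\tilde O(n/\varepsilon^2)$ for every $\varepsilon>0$.*

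### 3.3 Extension to Face Numbers

Identity (1) recovers the whole $h$-vector. Let $\Phi_j(M,N)$ be the largest possible number of $j$-faces of an $M$-dimensional polytope with $N$ facets, as determined by McMullen (1970).

**Theorem 3 (Face numbers).** *Let $Q$ be a simple $M$-dimensional polytope given by its $N$ rational facet inequalities. In time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$, one can compute numbers $\hat f_j$ such that, with probability at least $1-\delta$,*

$$|\hat f_j-f_j(Q)|\le\varepsilon\,\Phi_j(M,N)\qquad\text{for all }j.$$

## 4. Lower Bounds

The first bound shows that the pull had to change. It holds even when the simplices are chosen adaptively.

**Theorem 4 (Containment tests).** *Let $n\ge(d+1)^2$, and consider the data sets with $\theta_1\ge2^{-d-1}$ and $\theta_2=0$. On each of them, Algorithm 2 finds the median with probability at least $1-\delta$ using $O(n\log(n/\delta))$ pulls. Any algorithm that sees the data only through containment tests, and finds the median of each such set with probability at least $2/3$, makes at least $2^dn/9$ tests in the worst case.*

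The second bound shows that neither part of Corollary 1.2 can be substantially extended, by any method.

**Theorem 5 (Hardness).** *Fix $\eta\in(0,1)$. It is NP-hard to approximate $D(x;P)$ within a factor of $2$, even for inputs in general position with $|P|\ge d(d+2)$ and $\tau(x;P)\ge1/2-d^{\eta-1}$. It is also NP-hard to approximate it to within an additive $2^{-d-d^\eta}$.*

So, unless $\mathrm{NP}=\mathrm{RP}$, relative approximation passes from tractable to intractable when $1/2-\tau$ crosses $d^{-1+o(1)}$.

## 5. Discussion

### 5.1 Two Factors of $2^d$

Baharav and Lai argue that adapting to variances gains only a factor depending on $d$. In high dimensions that factor matters. Variance adaptation replaces $\Delta_i^{-2}$ by $\theta_1\Delta_i^{-2}$, and the new pull contributes the further factor $2^{-d}$ in Theorem 2.

For example, take $d=50$, at least $2600$ data points, and a query of depth $2^{-51}$. A relative standard error of $10\%$ requires about $2\times10^{17}$ random containment tests. By Theorem 1, $230$ pulls suffice. These figures are calculated from the variance bounds; we have not run simulations.

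### 5.2 The Cost of a Pull

A pull costs polynomially more than a containment test. It also forgoes the batching of Baharav and Lai, in which one matrix factorization serves all arms. Containment tests may therefore remain faster in low dimensions. Our running time is polynomial in the bit length of the coordinates, and we do not claim a strongly polynomial bound.

## 6. Concluding Remarks

Simplicial depth is the probability of an exponentially rare event, yet it can be estimated at its natural scale in polynomial time. Bandit-based Monte Carlo optimization (Bagaria et al., 2021) leaves the choice of estimator open, and here that choice determines whether the running time is polynomial or exponential in the dimension.

Two questions remain. Theorem 5 concerns the value of the depth, and we have not proved a corresponding threshold for identifying the median. Also, one random order could serve all arms at once, which would correlate their rewards. Our analysis does not exploit this.

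## Appendix A. Proofs

### A.1 Proof of Theorem 1

A uniform $(d+1)$-subset of a uniform $N$-subset of $P$ is a uniform $(d+1)$-subset of $P$. Hence the depth of $x$ in the sample has mean $D(x;P)$. Conditioning on the sample as a set, we may assume that $|P|=N$ and that only its order is random. If $x\notin\operatorname{conv}P$, then $Y=D(x;P)=0$, so assume $x\in\operatorname{conv}P$.

Consider the polytope

$$Q=\Big\{\lambda\in\mathbb R^P_{\ge0}:\ \sum_p\lambda_p=1,\ \sum_p\lambda_p\,p=x\Big\}.$$

By general position, every $\lambda\in Q$ has at least $d+1$ positive coordinates. So $Q$ is simple of dimension $M$, and its vertices correspond, through their supports, to the simplices $B$ containing $x$.

Let $\beta^B_b(y)$, for $b\in B$, be the barycentric coordinates of a point $y$. The vertex $B$ has one edge for each $q\in P\setminus B$. Along this edge $\lambda_q$ grows at rate $1$, each $\lambda_b$ changes at rate $-\beta^B_b(q)$, and the other coordinates stay zero. General position gives $\beta^B_b(q)\ne0$.

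For a linear objective that is nonconstant on every edge, the *index* of a vertex is its number of descending edges. The next lemma is standard, and we include its short proof.

**Lemma 1.** *The number $h_k$ of vertices of index $k$ does not depend on the objective. Moreover $h_k=h_{M-k}$, $h_0=1$, and $f_j(Q)=\sum_k\binom kjh_k$.*

*Proof.* Any $j$ edges at a vertex span a unique $j$-face. Each face has a unique highest vertex, which is the only one whose edges in that face all descend. Counting faces by their highest vertices gives the formula for $f_j$. This system is triangular, so the face numbers determine the $h_k$. Negating the objective gives $h_k=h_{M-k}$. Finally, $h_0=h_M=f_M=1$. ∎

**Lemma 2.** *For $0\le k\le M$, we have $h_k=\binom{k+d}d\,\mathbb P(L\ge k)$.*

*Proof.* For a vertex $B$ and $z\in B$, let

$$A(B,z)=\{q\in P\setminus B:\ \beta_z^B(q)>0\}.$$

These are the points outside $B$ on the same side of $\operatorname{aff}(B\setminus\{z\})$ as $z$.

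Given the order $p_1,\dots,p_N$, use the objective $\sum_jR^j\lambda_{p_j}$ with $R$ sufficiently large. Let $z$ be the last element of $B$. If $q$ comes after $z$, the term for $q$ dominates and the edge $q$ ascends. If $q$ comes before $z$, the term for $z$ dominates, and the edge descends exactly when $\beta_z^B(q)>0$. Therefore

$$\operatorname{index}(B)=\#\{q\in A(B,z):\ q\text{ precedes }z\}.\tag{2}$$

Step 5 optimizes over the face of $Q$ supported on $p_1,\dots,p_t$. Let $B$ be an optimal vertex. By minimality of $t$ it contains $z=p_t$, which is its last element. A point of $A(B,z)$ preceding $z$ would give an edge of that face along which $\lambda_z$ decreases, so there is none. Hence $\lambda_z$ strictly increases along every edge of the face at $B$, and the optimum is unique. By (2), the algorithm selects the unique vertex of index $0$, together with its last element.

Now fix a pair $(B,z)$ and put $\ell=|A(B,z)|$. Let $E_k(B,z)$ be the event that $z$ is last in $B$ and that $B$ has index $k$. By (2), it depends only on the relative order of the $\ell+d+1$ points of $B\cup A(B,z)$. It is impossible for $k>\ell$. For $k\le\ell$,

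$$\mathbb P\big(E_k(B,z)\big)=\binom\ell k\frac{(d+k)!\,(\ell-k)!}{(\ell+d+1)!}=\binom{k+d}d\frac{d!\,\ell!}{(\ell+d+1)!}=\binom{k+d}d\,\mathbb P\big(E_0(B,z)\big).$$

The event $E_0(B,z)$ says exactly that the algorithm selects $(B,z)$, in which case $L=\ell$. By Lemma 1, in every order exactly $h_k$ of the events $E_k(B,z)$ occur. Summing over all pairs $(B,z)$ proves the lemma. ∎

By Lemmas 1 and 2, the number of simplices containing $x$ is

$$\sum_{k=0}^Mh_k=\sum_{k=0}^{\lfloor M/2\rfloor}\binom{k+d}d\mathbb P(L\ge k)+\sum_{k=0}^{\lceil M/2\rceil-1}\binom{k+d}d\mathbb P(L\ge k).$$

Since $\sum_{k=0}^m\binom{k+d}d=\binom{m+d+1}{d+1}$, the right side equals $\binom N{d+1}\mathbb E\,w_N(L)$. This proves unbiasedness. The range follows from the monotonicity of $w_N$, and the variance bound from $Y^2\le U_NY$.

For $N=d(d+2)$, the number $M=d(d+1)-1$ is odd. Writing $M=2s+1$,

$$U_N=2\prod_{i=1}^{d+1}\frac{s+i}{M+i}=2^{-d}\prod_{i=1}^{d+1}\Big(1+\frac{i-1}{M+i}\Big)\le2^{-d}\exp\Big(\frac{d(d+1)}{2(M+1)}\Big)=\sqrt e\,2^{-d}.$$

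Steps 3 to 5 solve $O(\log N)$ linear programs. Step 6 needs one linear solve and $N$ inner products. ∎

### A.2 Proof of Corollary 1.1

Almost surely $x,X_1,\dots,X_N$ are in general position. Given the set $\{X_1,\dots,X_N\}$, its order is uniform. By Theorem 1, the reward $Y_N$ computed from this order has mean $\mathbb P(x\in\operatorname{conv}\{X_1,\dots,X_{d+1}\})$.

If $x$ is never covered, every $Y_N$ is zero. Otherwise $(B,z)$ is the same for all $N\ge t$. The strong law, applied to each of the countably many possible index choices for $(B,z)$, gives $L/N\to\pi$ almost surely. Hence $Y_N\to2\min(\pi,1/2)^{d+1}$. Since $0\le Y_N\le2$, bounded convergence finishes the proof. ∎

### A.3 Proof of Corollary 1.2

We need a lower bound on the depth. Bounds of this kind are known (Wagner, 2003), and Lemma 2 gives one that is uniform in $d$.

**Lemma 3.** $2^dD(x;P)\ge(2\tau(x;P))^{d+1}$.

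*Proof.* Take $N=|P|$ and $T=\tau(x;P)N$, and assume $T\ge1$. The halfspace $\{y:\beta_z^B(y)\ge\beta_z^B(x)\}$ contains $x$, and its data points lie in $A(B,z)\cup\{z\}$. Hence $L\ge T-1$ always.

For $k=T-1$ this gives $\binom{k+d}d=h_k=h_{M-k}\le\binom{M-k+d}d$, so $T-1\le\lfloor M/2\rfloor$. Consequently

$$\binom N{d+1}w_N(L)\ge\binom{T+d}{d+1}+\binom{T+d-1}{d+1}=\frac{T(T+1)\cdots(T+d-1)(2T+d-1)}{(d+1)!}\ge\frac{2T^{d+1}}{(d+1)!}.$$

Take expectations and use $\binom N{d+1}\le N^{d+1}/(d+1)!$. ∎

Now let $N=d(d+2)$, so that $2^{d-1}Y\in[0,1]$. Part 1 is Hoeffding's inequality. By Lemma 3 the mean of $2^{d-1}Y$ is at least $(2\tau)^{d+1}/2$, so part 2 is the multiplicative Chernoff bound.

If $\tau\ge1/2-c\log d/d$ and $d$ is large in terms of $c$, then $(2\tau)^{-d-1}\le d^{O(c)}$. For the remaining bounded values of $d$, enumeration takes polynomial time. ∎

### A.4 Proof of Theorem 2

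Put $s_i=(2^{d-1}\theta_i)^{1/2}$. Theorem 1 gives $\theta_1\le\sqrt e\,2^{-d}$. This implies the stated upper bound on $H_i$, and also $H_i\ge2^{-d}/\theta_1\ge1/2$.

Let $\bar Z$ be the average of $t$ independent variables in $[0,1]$ with mean $m$. Hoeffding (1963, Theorem 1) bounds either tail at $p$ by $\exp(-t\,\mathrm{KL}(p\|m))$. Since $\mathrm{KL}(p\|m)\ge(\sqrt p-\sqrt m)^2$,

$$\mathbb P\big(|\sqrt{\bar Z}-\sqrt m|\ge a\big)\le2e^{-ta^2}.$$

Draw an infinite sequence of pulls for every arm in advance. By a union bound, with probability at least $1-\sum_r\delta/(2r^2)\ge1-\delta$, we have $|\hat s_i-s_i|<\varepsilon_r/2$ for all arms and rounds. Assume this event.

*Correctness.* Arm $1$ is never removed, because $\hat s_1>s_1-\varepsilon_r/2>\hat s_*-\varepsilon_r$. So stopping at $|S|=1$ returns a median. At the other stopping condition, $\varepsilon_r\le\frac\varepsilon4(s_1+\varepsilon_r/2)$, which gives $\varepsilon_r\le\varepsilon s_1/2$. The returned arm then has $s_j>s_1-\varepsilon_r\ge(1-\varepsilon/2)s_1$. Squaring gives $\theta_j\ge(1-\varepsilon)\theta_1$.

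*Number of pulls.* Arm $i\ge2$ is removed once $2\varepsilon_r\le s_1-s_i$, and

$$s_1-s_i\ge\frac{s_1^2-s_i^2}{2s_1}\ge\frac{s_1\Delta_i}{2\theta_1}.$$

The algorithm stops once $\varepsilon_r\le\varepsilon s_1/5$, because then $\hat s_*\ge0.9s_1$. So arm $i$ is not pulled after the first round $r_i$ in which

$$\varepsilon_r\le\frac{s_1\max(\Delta_i,\varepsilon\theta_1)}{5\theta_1}=(50H_i)^{-1/2}.$$

The algorithm has stopped by round $r_2$, so this also holds for arm $1$. We have $4^{r_i}\le200H_i$, and hence $4r_i^2\le\log_2^2(200H_i)$. Summing $t_{r_i}$ over the arms gives the bound. ∎

### A.5 Proof of Corollary 2.1

One sample point has norm at most $1/d$ with probability at least

$$\mathbb P\big(E\le1/(2d^3)\big)\,\mathbb P\big(\|G\|^2\le2d\big)\ge\frac1{8d^3}.$$

For large $C$, some $x_i$ therefore has this property with probability at least $0.95$.

The projection of $\sqrt E\,G$ on any unit vector has tail $\frac12e^{-\sqrt2t}$ for $t\ge0$. Thus every closed halfspace containing $x_i$ has mass at least $\frac12(1-\sqrt2/d)$.

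The expected largest deviation between empirical and true halfspace masses is $O(\sqrt{d/n})$, by the entropy bound for VC classes (Dudley, 1978). For large $C$, this deviation is at most $1/(20d)$ with probability at least $0.95$.

Deleting $x_i$ lowers an empirical mass by at most $1/n$. On both events, $2\tau(x_i;\mathcal D\setminus\{x_i\})\ge1-1.6/d$. Lemma 3 gives $2^d\theta_1\ge(1-1.6/d)^{d+1}=\Omega(1)$, so every $H_j$ is $O(\varepsilon^{-2})$. ∎

### A.6 Proof of Theorem 3

We use a standard perturbation (Emiris and Canny, 1995).

**Lemma 4.** *Given $v_1,\dots,v_N\in\mathbb Q^d$ and a rational $\rho>0$, one can compute in polynomial time vectors $v_i'$ with $\|v_i'-v_i\|_\infty\le\rho$, such that $0,v_1',\dots,v_N'$ are in general position and every nonzero determinant of $d$ of the vectors keeps its sign.*

*Proof.* Put $v_0=0$ and $v_i'=v_i+s(i,i^2,\dots,i^d)$ for $0\le i\le N$. Each orientation determinant is a polynomial in $s$ whose leading coefficient is a nonzero Vandermonde determinant. After clearing denominators, all coefficients of all these polynomials obey one polynomial bound on their bit length. By Cauchy's root bound, we can choose $s>0$ of polynomial bit length that is below every positive root and satisfies $sN^d\le\rho$. ∎

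A simplex needs no estimation, and for $N=M+2$ the algorithm and Lemmas 1 and 2 apply unchanged in dimension one. So let $d=N-M-1\ge1$, and write $Q=\{y:Ay\le b\}$.

As $Q$ is bounded and full-dimensional, linear programming finds a strictly positive $\omega$ with $\omega^\top A=0$ and $\omega^\top b=1$. The injective affine map $\lambda_i=\omega_i(b-Ay)_i$ sends $\mathbb R^M$ onto an $M$-dimensional flat in $\{\sum_i\lambda_i=1\}$. The linear span of this flat is cut out by $d$ equations, which we write as $\sum_i\lambda_iv_i=0$ with $v_i\in\mathbb Q^d$. Thus $Q$ has the form used in Section A.1, with $x=0$.

By simplicity, each vertex has exactly $d+1$ positive coordinates. So the hull of any $d+1$ of the $v_i$ is either a simplex with $0$ in its interior, or misses $0$. In the second case its distance from $0$ is at least $2^{-\mathrm{poly}}$ in the input length. Lemma 4 with a smaller $\rho$ therefore achieves general position without changing the vertex supports, and hence without changing the face numbers.

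Run Algorithm 1 on all $N$ points $\lceil\log(2/\delta)/(2\varepsilon^2)\rceil$ times. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\delta$ all empirical tail probabilities of $L$ are within $\varepsilon$ of the true ones. With $k'=\min(k,M-k)$, Lemmas 1 and 2 give

$$f_j(Q)=\sum_{k=0}^M\binom kj\binom{k'+d}d\,\mathbb P(L\ge k').$$

Substituting the empirical tails causes an error of at most $\varepsilon\sum_k\binom kj\binom{k'+d}d$. This sum is McMullen's bound $\Phi_j(M,N)$. ∎

### A.7 Proof of Theorem 4

On these data sets $\Delta_i=(1-\frac{d+1}n)\theta_1\ge\frac23\theta_1$. Hence $H_i\le9/2$, and Theorem 2 with $\varepsilon=0$ gives the upper bound.

For the lower bound, place the origin at a uniformly random index. Let the other $n-1$ points be independent and uniform on the unit sphere. They are extreme points, so $\theta_2=0$. By Wendel's theorem, any fixed $d+1$ of them contain the origin in their hull with probability $2^{-d}$. Thus $\mathbb E\theta_1=2^{-d}$. Since $\theta_1\le2^{1-d}$, it follows that $\theta_1\ge2^{-d-1}$ with probability at least $1/3$. The algorithm must therefore identify the origin with probability at least $2/9$.

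Suppose it makes at most $T$ tests, and fix its random bits. A test of a point against a simplex having that point as a vertex is always positive, so we ignore such tests. If all other answers are negative, the algorithm follows one fixed sequence of tests and returns one fixed index.

Each test in that sequence is positive with probability $2^{-d}/n$, and that index is the origin with probability $1/n$. Hence $2/9\le(T2^{-d}+1)/n$. As $n\ge9$, this gives $T\ge2^dn/9$. ∎

### A.8 Proof of Theorem 5

We use the hardness of approximating vertex cover in cubic graphs (Chlebík and Chlebíková, 2006), in the following form. There is $\kappa>0$ such that, given a cubic graph with $u$ edges and an integer $k\le2u/3$, it is NP-hard to distinguish these two cases:

- **Yes:** some vertex cover has at most $k$ vertices.
- **No:** every vertex cover has at least $k+\kappa u$ vertices.

We may assume that $u$ is large. We first encode the graph in $\mathbb R^u$, and then embed it in a nearly balanced configuration of much higher dimension.

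Consider $m+1$ vectors in $\mathbb R^m$, any $m$ of which are linearly independent. Call them *positive* if their hull contains $0$. By Cramer's rule, this means that the numbers $(-1)^l\det(\text{all but the }l\text{th vector})$ have one sign. Put $y_i^{(m)}=(-1)^i(1,i,\dots,i^{m-1})$. By Vandermonde's formula, $m+1$ of these vectors are positive exactly when their indices, in increasing order, alternate in parity.

Set

$$d=u^{\lceil2/\eta\rceil},\quad K=2d\,u^{\lceil5/\kappa\rceil},\quad b=\tfrac23u+Ku,\quad N_0=u^2b,\quad N=2db,\quad g=d-u.$$

All of these are polynomial in $u$. The number $b$ is even, because the graph has an even number $2u/3$ of vertices. Also $N_0\le N/2$ and $N\ge d(d+2)$.

**Step 1: encoding the graph.** Index the coordinates of $\mathbb R^u$ by edges. A *block* is a list of $b$ vectors:

- for each vertex, the *vertex vector* equal to its edge-incidence vector minus $\frac1{2u}\mathbf 1$;
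- for each edge $j$, $K$ copies of the *slack vector* $-e_j$.

Let $a_1,\dots,a_{N_0}$ consist of $u^2$ consecutive blocks, and let $a_i=y_i^{(u)}$ for $N_0<i\le N$. Perturb this list by Lemma 4 with $\rho=1/(20u)$. Put $\Gamma=K^{u+1-k}$.

*In the Yes case, the first block contains at least $\Gamma$ positive sets.* Take the vertex vectors of a cover of size at most $k$, and one copy of each slack vector. We claim that, before perturbation, every functional $\phi$ with $\|\phi\|_1=1$ is at most $-1/(10u)$ on one of them.

If some $\phi_j\ge1/(10u)$, use $-e_j$. Otherwise consider the sum of the chosen vertex vectors, whose coordinates lie in $[1/2,2]$. On this sum $\phi$ is at most $2\cdot\frac1{10}-\frac12\cdot\frac9{10}=-\frac14$, so it is at most $-1/(4u)$ on one summand. This proves the claim.

After perturbation, every nonzero functional is still negative on one of the chosen vectors, so their hull contains $0$. By Carathéodory's theorem they contain a positive set. That set has at least $u+1-k$ slack vectors, so it arises from at most $K^{k-1}$ of the $K^u$ choices of copies. This gives at least $\Gamma$ distinct positive sets.

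*In the No case, $a_1,\dots,a_{N_0}$ contain at most $u^{-u}\Gamma$ positive sets.* Suppose that the vertex vectors in a subset leave edge $j$ uncovered. The functional $\phi(y)=-y_j-\frac1{10u}\sum_ly_l$ is at least $1/(10u)$ on every unperturbed member of the subset. Since $\|\phi\|_1=1.1$, it stays positive after perturbation, and the subset is not positive.

Every positive set therefore has at least $k+\kappa u$ vertex vectors. There are at most $u^3$ vertex vectors and $u^3K$ slack vectors in all. As $K^{\kappa u}\ge u^{5u}$, the number of positive sets is at most

$$(u+2)\,u^{3(u+1)}K^{u+1-k-\kappa u}\le u^{-u}\Gamma.$$

**Step 2: raising the dimension.** We use the union construction of Lawrence and Weinberg (1981). Put

$$v_i=\big(a_i,\ R^iy_i^{(g)}\big)\in\mathbb R^d.$$

For $j_1<\dots<j_d$, Laplace expansion shows that $\det(v_{j_1},\dots,v_{j_d})$ is a polynomial in $R$ with leading coefficient

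$$\det(a_{j_1},\dots,a_{j_u})\,\det\big(y^{(g)}_{j_{u+1}},\dots,y^{(g)}_{j_d}\big)\ne0.$$

By Cauchy's root bound, we can choose $R$ of polynomial bit length so that the leading coefficient always determines the sign. Apply Lemma 4 once more, and call the resulting set $P$.

Take $i_0<\dots<i_d$ and apply Cramer's rule. The signs for $l=0,\dots,u$ agree exactly when $a_{i_0},\dots,a_{i_u}$ are positive. The signs for $l=u,\dots,d$ agree exactly when $y^{(g)}_{i_u},\dots,y^{(g)}_{i_d}$ are positive. The two ranges share $l=u$, so

$$v_{i_0},\dots,v_{i_d}\text{ are positive}\iff a_{i_0},\dots,a_{i_u}\text{ are positive and }i_u,\dots,i_d\text{ alternate in parity}.\tag{3}$$

**Step 3: the halfspace depth.** By (3), any $d+1$ indices above $N_0$ that alternate in parity give a positive set. Split the indices above $N_0$ into $(N-N_0)/2$ consecutive pairs.

If a closed halfspace containing $0$ missed $d+1$ of these pairs entirely, we could choose an alternating sequence from them. The complement of the halfspace is convex, so it would then contain $0$, which is impossible. Therefore

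$$\tau(0;P)\ge\frac12-\frac{N_0}{2N}-\frac dN=\frac12-\frac{u^2}{4d}-\frac1{2b}\ge\frac12-d^{\eta-1}.$$

**Step 4: the simplicial depth.** The number of sequences of $g$ odd positive integers with sum at most $t$ is $\psi(t)=\binom{\lfloor(t+g)/2\rfloor}g$. By (3), the number of simplices of $P$ containing $0$ is

$$\sigma=\sum_S\psi(N-\max S),$$

where $S$ ranges over the index sets of positive subsets of $a_1,\dots,a_N$.

With $J=\lfloor(N+g)/2\rfloor$ and $0\le j\le N/4$,

$$\frac{\psi(N-2j)}{\psi(N)}=\prod_{i=0}^{g-1}\Big(1-\frac j{J-i}\Big).$$

All denominators lie between $\frac34db$ and $2db$, and $d/2\le g\le d$. Taking $j=b/2$ and $j=N_0/2$ gives

$$\psi(N-b)\ge\tfrac13\psi(N),\qquad\psi(N-N_0)\le e^{-u^2/8}\psi(N).$$

In the Yes case, the first block alone gives $\sigma\ge\Gamma\psi(N)/3$. In the No case, separate the sets with $\max S\le N_0$ from the at most $N^{u+1}$ others. This gives

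$$\sigma\le\big(u^{-u}\Gamma+N^{u+1}e^{-u^2/8}\big)\psi(N)=o(1)\cdot\Gamma\psi(N),$$

because $\log N=O(\log u)$. Since $\Gamma\psi(N)$ is computable in polynomial time, a factor $2$ approximation of $D(0;P)$ distinguishes the two cases for large $u$.

For the additive statement, use the construction with $\eta/2$ in place of $\eta$. Lemma 3 gives $D(0;P)\ge2^{-d-O(d^{\eta/2})}$. An additive error of $2^{-d-d^\eta}$ is then a relative error tending to zero. ∎
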